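# The Bit Complexity of Decentralized Nonconvex Bi-Level Optimization at Every Order of Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized bi-level algorithms exchange vectors as large as the lower-level model at every step. Under the standard assumptions, the best known guarantees therefore transmit the model about $\epsilon^{-2}$ times to reach an $\epsilon$-stationary point. We determine how many transmissions are necessary. With $d_x$ upper-level variables, losses of smoothness order $p$, and a Polyak–Łojasiewicz (PL) lower level, the optimal number of bits per model parameter and per link is, up to logarithms,
$$\mathsf R_p=\min_{q\in\{0,\dots,p\}} d_x^{\,q/2}\,\epsilon^{-1-\frac1{p(q+1)}} .$$
With few hyperparameters, the exponent is $3/2,\ 7/6,\ 13/12,\dots$ for $p=1,2,3,\dots$. In the standard case $p=1$, a stochastic first-order algorithm attains this rate for every model size, apart from a term $d_x\epsilon^{-2}$ that is also necessary. For $p\ge2$, a sketching algorithm attains it with exact gradients once the model dimension is quasi-polynomial in $1/\epsilon$. The matching lower bound holds once $d_x$ exceeds a squared logarithm. It covers all randomized algorithms with polynomially many rounds, with arbitrary message encodings and local derivatives of every order.

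## 1. Introduction

We study the problem
$$\min_{x\in\mathbb R^{d_x},\,y\in Y^*(x)} f(x,y)=\frac1K\sum_{k=1}^K f^{(k)}(x,y),\qquad Y^*(x)=\arg\min_{y\in\mathbb R^{d_y}} g(x,y),\quad g=\frac1K\sum_{k=1}^K g^{(k)} . \tag{1}$$
Worker $k$ has access only to $f^{(k)}$ and $g^{(k)}$, and talks only to its neighbors in a graph. With $\mathcal L(x)=\min_{y\in Y^*(x)}f(x,y)$, the goal is a point satisfying $\|\nabla\mathcal L(x)\|\le\epsilon$.

Zhang et al. (2026) solved (1) with stochastic gradients alone when the lower level is nonconvex and PL. One motivation for such Hessian-/Jacobian-free methods is the cost of communication. Their algorithm takes $O(\epsilon^{-5}/K)$ iterations for fixed conditioning and spectral gap, and each iteration sends $\Theta(d_x+d_y)$ numbers over every link.

In their hyperparameter experiments, $d_x$ is about one hundred, while $d_y$ reaches tens of thousands. Almost all traffic thus concerns $y$, although the requested output is $x$. This paper asks how much of that traffic is unavoidable.

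**Challenges in algorithm design: the model appears to need refreshing at every step.** A descent method takes about $\epsilon^{-2}$ steps of length $\epsilon$. Each step moves the lower-level solution by about $\epsilon$, which is all the error that the hypergradient can tolerate. No worker can follow this motion alone, and under the PL condition the solution is not even unique. *Can the model be sent polynomially less often than $x$ is updated?*

**Challenges in convergence analysis: query lower bounds do not count bits.** Workers may compress, sketch, cache, or use higher derivatives. Moreover, the usual chain construction spends one coordinate of $x$ per step, so it says little when $d_x$ is small. *What is the least communication that any algorithm can achieve?*

**Contributions in algorithm design.** Under the assumptions of Zhang et al., Algorithm 1 sends
$$\tilde O\big(d_x\epsilon^{-2}+d_y\min\{\sqrt{d_x}\,\epsilon^{-3/2},\ \epsilon^{-2}\}\big) \tag{2}$$
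bits per link. It uses only stochastic gradients, and $\tilde O(\epsilon^{-4}/K+\epsilon^{-2})$ of them per worker. For smoother losses and large models, Algorithm 2 sends $\tilde O(d_y\mathsf R_p)$ bits.

**Contributions in convergence analysis.** We prove that both bounds are optimal jointly in $\epsilon$, $d_x$ and $d_y$, for example on a ring. The hard instances are noiseless and strongly convex in $y$. Hence, in these three parameters, Hessian oracles save no communication, and the PL class costs no more than the strongly convex class.

## 2. Related Work

### 2.1. Centralized Stochastic Bi-level Optimization

Kwon et al. (2024b) and Chen et al. (2024) developed the theory for problems whose penalty function $\rho f+g$ is PL. Our Lemma A.2 is a direct version of geometric facts from that theory.

For strongly convex lower levels, Kwon et al. (2024a) obtained $O(\epsilon^{-4})$ samples under mean-squared smoothness, and Yang et al. (2023) replaced Hessian-vector products by finite differences. Chen et al. (2026) and Pan & Yang (2026) prove query lower bounds. From Kwon et al. (2024a) and Pan & Yang we borrow the device of encoding a hard function in a scalar lower-level variable.

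Several of our algorithmic ingredients have precedents:

- Linear models of the lower-level response appear in self-tuning networks (MacKay et al., 2019).
- Estimators whose error is a product of two errors appear in adjoint correction (Pierce & Giles, 2000) and in the doubly robust hypergradient of El Khoury et al. (2026).
- Reusing a matrix for a number of steps equal to its dimension is the lazy-Hessian schedule of Doikov et al. (2023).
- Sublinear estimation of multilinear forms is in the spirit of Aaronson & Ambainis (2015).

### 2.2. Decentralized Stochastic Bi-level Optimization

Decentralized methods include Yang et al. (2022) and Gao et al. (2023) for strongly convex lower levels, and Zhang et al. (2026) and Ma et al. (2026) for nonconvex ones. He et al. (2024) compress messages, but their number of rounds grows with the compression ratio. To our knowledge, no earlier guarantee under the standard assumptions is below $(d_x+d_y)\epsilon^{-2}$ bits, and no earlier bit lower bound captures the roles of the two dimensions.

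For single-level problems, bit lower bounds go back to Tsitsiklis & Luo (1987); see also Korhonen & Alistarh (2021). Tyurin (2026) treats networks with limited bandwidth. Our hard function is a recursive relative of the chain of Carmon et al. (2020). Recursive constructions also give low-dimensional query bounds in arXiv:2612.42959.

## 3. Algorithm Design

### 3.1. Problem Reformulation

Write $w=(x,y)$, $H=\nabla^2_{22}g$, and $M=\nabla^2_{21}g\in\mathbb R^{d_y\times d_x}$. On the feasible set $\mathcal S=\{(x,y):y\in Y^*(x)\}$, define
$$J^*=-H^+M,\qquad v^*=-H^+\nabla_2f,$$
where $H^+$ is the pseudo-inverse. For any matrix $J$ and vector $v$, put
$$\mathcal G(w,J,v)=\nabla_1f+M^\top v+J^\top(\nabla_2f+Hv).$$
Lemma A.2 shows that, for $w\in\mathcal S$,
$$\mathcal G(w,J,v)-\nabla\mathcal L(x)=(J-J^*)^\top H\,(v-v^*). \tag{3}$$
Once the workers share $(w,J,v)$, the vector $\mathcal G$ is an average of local vectors of dimension only $d_x$.

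**Terminology.** An algorithm runs in synchronous rounds. In each round, every worker makes at most one oracle query and then sends arbitrary, possibly empty, bit strings to its neighbors. Computation, memory and shared randomness are free.

Tensor norms are operator norms, and $\Lambda=\log_2(1/\epsilon)$. Constants $C,c>0$ depend only on the parameters $p,\ell,\mu,\sigma,\Delta$ of Section 4.1, and $\epsilon$ is below such a constant. We write $\kappa=\ell/\mu\ge1$. The symbols $\tilde O$ and $\tilde\Omega$ hide these constants and powers of $\log(Kd_xd_y/\epsilon)$.

### 3.2. Our Algorithms

Set $\eta=c_0\epsilon$ for a small constant $c_0$, and
$$\delta=\eta/\Lambda^2,\qquad N=\lceil4\kappa\Lambda\rceil,\qquad T=\lceil4\Delta/(\eta\epsilon)\rceil .$$
Hessian-vector products are replaced by same-sample differences
$$D^{(k)}(w;a)=\delta^{-1}\big[\nabla g^{(k)}(w+\delta a;\zeta)-\nabla g^{(k)}(w;\zeta)\big],$$
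whose $y$-block is $D_2^{(k)}$. We use three routines.

- $\mathrm{Avg}$ gives all workers the same $\delta$-accurate estimate of the network mean of local random vectors (Lemma A.3).
- $\mathrm{Descend}$ repeats $y\leftarrow y-\ell^{-1}\mathrm{Avg}(\nabla_2g^{(k)}(x,y;\zeta))$ for $N$ steps.
- $\mathrm{Solve}(b^{(k)})$ starts at $u=0$ and repeats $u\leftarrow u-\ell^{-1}\mathrm{Avg}(D_2^{(k)}(w;(0,u))+b^{(k)})$ for $N$ steps.

**Algorithm 1** (lazy response descent)

**Input:** $w=(x,y)=0$, $J=0$, and $n=\max\{1,\lfloor(d_x\eta)^{-1/2}\rfloor\}$. For $t=0,\dots,T$:

1. If $n$ divides $t$, update $y$ by $\mathrm{Descend}$ and set $v=\mathrm{Solve}(\nabla_2f^{(k)}(w;\xi))$.
2. If $nd_x$ divides $t$ and $d_x\eta\le1$, set $Je_i=\mathrm{Solve}(D_2^{(k)}(w;(e_i,0)))$ for $i=1,\dots,d_x$.
3. Compute $G=\mathrm{Avg}\big([\,I\ \ J^\top]\,(\nabla f^{(k)}(w;\xi)+D^{(k)}(w;(0,v)))\big)\in\mathbb R^{d_x}$.
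4. If $\|G\|\le3\epsilon/4$ or $t=T$, return $x$.
5. With $a=-\eta G/\|G\|$, set $x\leftarrow x+a$ and $y\leftarrow y+Ja$.

**Algorithm 2** (sketched response descent, $p\ge2$)

The stopping rule and the update of $x$ are those of Algorithm 1. Let $Y(x)$ be the result of $N$ gradient steps on $g(x,\cdot)$ from a stored anchor, initially $0$. The workers share a polynomial approximation $\hat Y$ of $Y$ of degree $q$. The integers $q$ and $n$ are chosen in Appendix A.5. At iteration $t$:

1. If $nd_x^q$ divides $t$, replace the anchor by $Y(x)$.
2. For each $0\le i\le q$ such that $nd_x^i$ divides $t$, reset $\nabla^i\hat Y(x)$ to $\nabla^iY(x)$. Keep the other derivatives of $\hat Y$ at $x$ unchanged.
3. Compute $G$ from the expansion of Lemma A.7 at $(x,\hat Y(x))$, using the sketches of Lemma A.8.

### 3.3. Key Innovations in Algorithms 1 and 2

Suppose that $(y,v)$ is refreshed after path length $s$, and $J$ after path length $r$. The predicted $y$ then has error $O(rs)$, and by (3) so does the hypergradient. Refreshing $J$ costs $d_x$ vectors, so the balanced choice is $r=d_xs$ with $rs\approx\epsilon$. A path of length $1/\epsilon$ then needs $\sqrt{d_x}\,\epsilon^{-3/2}$ model-sized messages.

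For $p\ge2$, the workers never hold an $\epsilon$-accurate model between refreshes. They share one of accuracy about $\epsilon^{1/p}$. The remaining correction to the hypergradient is multilinear in their local derivatives, and can be estimated with messages much shorter than one model.

## 4. Convergence Analysis

### 4.1. Assumptions

**Assumption 4.1** (order $p\ge1$). For every $k$, $\|\nabla_2f^{(k)}\|\le\ell$. The derivatives $\nabla^if^{(k)}$ for $1\le i\le p$, and $\nabla^ig^{(k)}$ for $1\le i\le p+1$, are $\ell$-Lipschitz.

**Assumption 4.2.** Each $Y^*(x)$ is nonempty, and $\|\nabla_2g(x,y)\|^2\ge2\mu\,(g(x,y)-\min g(x,\cdot))$. Moreover, $f(x,\cdot)$ is constant on $Y^*(x)$.

**Assumption 4.3.** Stochastic gradients are unbiased, have variance at most $\sigma^2$, and use independent samples across workers and draws. Also, $\mathbb E\|\nabla g^{(k)}(w;\zeta)-\nabla g^{(k)}(w';\zeta)\|^2\le\ell^2\|w-w'\|^2$.

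**Assumption 4.4.** The graph is connected. The quantities $\mathcal L(0)-\inf\mathcal L$, $\|\nabla f^{(k)}(0)\|$ and $\|\nabla g^{(k)}(0)\|$ are at most $\Delta$.

Assumption 4.2 follows from the condition underlying Chen et al. (2024) and Zhang et al. (2026), namely that $h_\rho=\rho f+g$ is $\mu$-PL in $y$ for all small $\rho\ge0$. Indeed, for $y,y'\in Y^*(x)$,
$$\rho\,(f(x,y)-f(x,y'))\le h_\rho(x,y)-\inf h_\rho(x,\cdot)\le\frac{\|\rho\nabla_2f(x,y)\|^2}{2\mu}\le\frac{\rho^2\ell^2}{2\mu}.$$
Divide by $\rho$ and let $\rho\to0$.

### 4.2. Convergence Rate

**Theorem 4.5.** *Suppose Assumptions 4.1–4.4 hold with $p=1$. With probability at least $1-\epsilon^4$, Algorithm 1 returns $x$ with $\|\nabla\mathcal L(x)\|\le\epsilon$. It sends $\tilde O(d_x\epsilon^{-2}+d_y\mathsf R_1)$ bits per link and uses $\tilde O(\epsilon^{-4}/K+\epsilon^{-2})$ stochastic gradients per worker.*

**Theorem 4.6.** *Suppose Assumptions 4.1–4.4 hold with $p\ge2$ and $\sigma=0$, and that $d_y\ge d_xe^{C\Lambda^2}$. With probability at least $1-\epsilon^4$, Algorithm 2 returns $x$ with $\|\nabla\mathcal L(x)\|\le\epsilon$. It sends $\tilde O(d_y\mathsf R_p)$ bits per link and uses $\tilde O(\epsilon^{-2})$ gradients per worker.*

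**Theorem 4.7.** *Fix $p\ge1$, any connected graph, and a partition of the workers into groups $\mathcal A,\mathcal B$ of size at least $K/3$. Consider a randomized algorithm that runs for at most $Q/K$ rounds and sends at most $B$ bits from $\mathcal A$ to $\mathcal B$. Its oracles may return the exact values and all derivatives of the local losses.*

*Suppose that it finds an $\epsilon$-stationary point with probability at least $2/3$ on every $C^\infty$ instance satisfying Assumptions 4.1–4.4 with $(\ell,\mu,\sigma,\Delta)=(2,\frac12,0,1)$. If $d_x\ge C\Lambda\log(Q/\epsilon)$ and $d_y\ge C\Lambda$, then*
$$B\ \ge\ \frac{d_x\,\epsilon^{-1-1/p}+d_y\,\mathsf R_p}{\Lambda^{C}\log Q}.$$
*This holds even if every $g^{(k)}$ is strongly convex in $y$, and all workers share one known $f$ that is linear in $y$ and has a Lipschitz Hessian.*

*Remark* 4.8. A ring or a path has a balanced cut with at most two links, and both algorithms have $Q=\mathrm{poly}(K/\epsilon)$. The per-link bounds of Theorems 4.5 and 4.6 are therefore optimal up to logarithms once $d_x\ge C\log^2(K/\epsilon)$. The hard instances satisfy all assumptions of Zhang et al. (2026), so (2) is the bit complexity of their class.

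*Remark* 4.9. The last part of Assumption 4.2 is essential for the saving. Without it, approximate stationarity on $\mathcal S$ requires $\tilde\Omega(d_y\epsilon^{-2})$ bits for $p=1$, however small $d_x$ is (Appendix A.7).

### 4.3. Key Innovations in Convergence Analysis

**A hard function with few variables.** We arrange about $\epsilon^{-1-1/p}$ search tasks in a binary tree. Nodes of equal height reuse the same coordinates, so a polylogarithmic dimension suffices.

**Keys displayed by the lower-level solution.** The lowest tasks can be solved only when group $\mathcal B$ queries a model close to a random key of about $d_y$ bits. The keys are stored in the losses of group $\mathcal A$. A multilinear form makes the lower-level solution display about $\mathsf R_p$ independent keys without violating Assumption 4.1. Its length scales are the refresh distances of our algorithms, which is why the bounds match.

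## 5. Conclusions

We have determined how the communication cost of problem (1) depends on the accuracy and the two dimensions. When $d_x\ll1/\epsilon$, the model can be sent polynomially less often than the hyperparameters are updated.

Several limits remain. We do not optimize the dependence on $\kappa$, and the per-link bound is shown to be tight only on graphs with a narrow balanced cut. Our algorithms store response matrices or tensors. For $p\ge2$, the upper bound describes the large-model limit, and we do not know whether it holds for $d_y=\mathrm{poly}(1/\epsilon)$.

# A. Appendix

## A.1. Proof Sketch

**Step 1:** We derive the geometry of $\mathcal S$ and the identity (3) in Appendix A.2.

**Step 2:** We bound the error caused by stale information and prove Theorem 4.5 in Appendices A.3–A.4.

**Step 3:** We add higher-order prediction and sketching, and prove Theorem 4.6 in Appendix A.5.

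**Step 4:** We build the hard instances in Appendix A.6 and count transcripts in Appendix A.7.

## A.2. Fundamental Lemmas

Write $\mathrm d(w)=\mathrm{dist}(y,Y^*(x))$. We use two published facts.

**Lemma A.1.** *(a) (Karimi et al., 2016) For smooth $g$, the PL inequality implies $\frac\mu2\mathrm d(w)^2\le g(w)-\min g(x,\cdot)$, and hence $\mu\,\mathrm d(w)\le\|\nabla_2g(w)\|$.*

*(b) (Wedin, 1973) Matrices of equal size satisfy $\|A^+-B^+\|\le3\max\{\|A^+\|,\|B^+\|\}^2\|A-B\|$.*

**Lemma A.2.** *On $\mathcal S$, the spectrum of $H$ lies in $\{0\}\cup[\mu,\ell]$, and the range of $H$ contains $\nabla_2f$ and the columns of $M$. The maps $J^*$ and $v^*$ are bounded by $\kappa$ and are $C$-Lipschitz on $\mathcal S$. The function $\mathcal L$ is $C$-smooth, $\nabla\mathcal L=\nabla_1f+J^{*\top}\nabla_2f$ on $\mathcal S$, and (3) holds.*

*Proof.* Fix $(x,y)\in\mathcal S$, so that $H\succeq0$. Let $e$ be a unit eigenvector with eigenvalue $\lambda$. The PL inequality at $y+te$ gives $\lambda^2\ge\mu\lambda$ as $t\to0$.

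If $\lambda=0$, then $\nabla_2g(x,y+te)=O(t^2)$. By Lemma A.1(a), $Y^*(x)$ contains a point $y+te+O(t^2)$. Since $f$ is constant on $Y^*(x)$, we get $\langle\nabla_2f,e\rangle=0$.

For a unit vector $a$, Lemma A.1(a) also gives $y_t\in Y^*(x+ta)$ with $\|y_t-y\|\le\kappa|t|$. Then $0=tMa+H(y_t-y)+O(t^2)$, so $Ma\perp\ker H$.

The bounds on $J^*$ and $v^*$ follow from $\|H^+\|\le1/\mu$ and Lemma A.1(b). Since $M+HJ^*=0$, we have $\mathrm d(x+a,y+J^*a)=O(\|a\|^2)$ for every $a$. Hence
$$\mathcal L(x+a)=f(x+a,y+J^*a)+O(\|a\|^2).$$
This proves the gradient formula. Comparing it at $y$ and $y_t$ proves smoothness. Substituting $M=-HJ^*$ and $\nabla_2f=-Hv^*$ gives (3). ∎

## A.3. Gradient Estimation Error

The constants in the error bounds of this subsection do not depend on $c_0$.

**Lemma A.3.** *Suppose the workers can independently sample vectors in $\mathbb R^d$ with variances at most $C$ and means of norm at most $\epsilon^{-2}$. Then $\mathrm{Avg}$ can be implemented with failure probability at most $\epsilon^{10}$, using $\tilde O(d)$ bits per link and $\tilde O(1+1/(K\delta^2))$ samples per worker.*

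*Proof.* Each worker averages $\lceil C/(K\delta^2)\rceil$ samples. It truncates every coordinate at $\pm K\epsilon^{-3}$ and rounds it to a multiple of $\delta/(6\sqrt d)$. The vectors are summed exactly along a spanning tree, and the sum is broadcast back. By Chebyshev's inequality, with probability at least $0.9$ nothing is truncated and the mean has error at most $\delta/3$.

We apply the usual median trick. Repeat this $C\Lambda$ times, and return the first result that lies within $2\delta/3$ of more than half of all results (or zero, if none does). With probability at least $1-\epsilon^{10}$, most results have error at most $\delta/3$. In that case a qualifying result exists and has error at most $\delta$. ∎

From now on, assume that every call to $\mathrm{Avg}$ succeeds.

**Lemma A.4.** *If $\mathrm d(w)\le C$, then $\mathrm{Descend}$ moves $y$ by at most $C\,\mathrm d(w)+\eta$ and ends within $C\delta$ of $Y^*(x)$. Let $\bar y$ be a nearest point of $Y^*(x)$ to the result. Steps 1 and 2 compute $v^*(x,\bar y)$ and each column of $J^*(x,\bar y)$ to accuracy $\eta$.*

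*Proof.* Let $\gamma_i$ be the lower-level gap after $i$ steps. Smoothness and the PL inequality give $\gamma_{i+1}\le(1-1/\kappa)\gamma_i+\delta^2/(2\ell)$. Therefore
$$\sqrt{\gamma_i}\le C(1-1/\kappa)^{i/2}\,\mathrm d(w)+C\delta. \tag{4}$$
Step $i$ has length at most $C(\sqrt{\gamma_i}+\delta)$. The first claim follows because $(1-1/\kappa)^{N/2}\le\epsilon^2\le\delta$ and $N\delta=O(\eta/\Lambda)$.

In $\mathrm{Solve}$, the target $u^*$ lies in the range of $\bar H=H(x,\bar y)$ and has norm at most $\kappa$. As long as $\|u_i\|\le2\kappa+1$,
$$u_{i+1}-u^*=(I-\bar H/\ell)(u_i-u^*)+O(\delta).$$
The matrix $I-\bar H/\ell$ is nonexpansive, and it contracts the range of $\bar H$ by the factor $1-1/\kappa$. Thus $\|u_i-u^*\|\le\kappa(1-1/\kappa)^i+Ci\delta$. This preserves the bound on $\|u_i\|$ and proves the second claim. ∎

**Lemma A.5.** *In every iteration of Algorithm 1, $\|G-\nabla\mathcal L(x)\|\le C\eta$.*

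*Proof.* Put $s=n\eta$. Let $r=d_xs$ if $d_x\eta\le1$, and $r=1$ otherwise. In both cases $\eta\le s\le r\le1$ and $rs\le\eta$.

Let $w_t$ be the point used in Step 3, and let $\bar w_t=(x_t,\bar y_t)$ with $\bar y_t$ a nearest point of $Y^*(x_t)$. Just after Step 2 is executed, $\|J-J^*(\bar w_t)\|\le\sqrt{d_x}\,\eta\le r$. Hence $\|J\|\le\kappa+1$ at all times.

During a block of $n$ iterations, Step 5 moves $w$ by at most $Cs$. It follows that $\mathrm d(w)\le Cs$, so the next call to $\mathrm{Descend}$ also moves $w$ by at most $Cs$. Thus $\bar w_t$ moves by at most $Cs$ within one block, and by at most $Cd_xs$ within $d_x$ blocks. Lemma A.2 gives
$$\|v-v^*(\bar w_t)\|\le Cs,\qquad\|J-J^*(\bar w_t)\|\le Cr. \tag{5}$$
When $d_x\eta>1$, the second bound holds simply because $J=0$ and $r=1$.

Let $t_0$ be the start of the current block and $a=x_t-x_{t_0}$. Then $y_t=\bar y_{t_0}+Ja+O(\eta)$. Expanding at $\bar w_{t_0}$ and using $M=-HJ^*$ there,
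$$\nabla_2g(w_t)=H(J-J^*)a+O(\eta+s^2)=O(rs+\eta)=O(\eta).$$
Hence $\|w_t-\bar w_t\|\le C\eta$.

The map $\mathcal G(\cdot,J,v)$ is $C$-Lipschitz, and $G=\mathcal G(w_t,J,v)+O(\delta)$. Now (3) and (5) give $\|G-\nabla\mathcal L(x_t)\|\le C(\eta+rs)\le C\eta$. ∎

## A.4. Proof of Theorem 4.5

Choose $c_0$ so that the error in Lemma A.5 is at most $\epsilon/4$. If $\|G\|\le3\epsilon/4$, then $\|\nabla\mathcal L(x)\|\le\epsilon$. Otherwise $\langle\nabla\mathcal L(x),G/\|G\|\rangle\ge\epsilon/2$. For small $c_0$, the step then decreases $\mathcal L$ by at least $\eta\epsilon/2-C\eta^2\ge\eta\epsilon/4$. This can happen at most $T$ times.

There are $O(\epsilon^{-2})$ averages of dimension $d_x$. If $d_x\eta\le1$, the number of averages of dimension $d_y$ is
$$O\big(N(T/n+d_x)\big)=\tilde O(\sqrt{d_x}\,\epsilon^{-3/2}).$$
Otherwise it is $\tilde O(\epsilon^{-2})$. In both cases it is $\tilde O(\mathsf R_1)$.

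Until the first failure of $\mathrm{Avg}$, all queries lie within $O(1/\epsilon)$ of the origin, and $J$, $v$, $u_i$ are bounded. Hence Lemma A.3 applies to each call. A union bound over the calls completes the proof. ∎

## A.5. Proof of Theorem 4.6

Here a bound on a derivative of the highest order means a Lipschitz bound on the preceding derivative. For that order, the arguments apply to difference quotients. We use the following consequence of Lemma A.2:
$$\|I-H(w)/\ell\|\le1+\mathrm d(w). \tag{6}$$

**Lemma A.6.** *Let $y_0$ be constant and $y_{i+1}(b)=\Theta(b,y_i(b))$ for $b$ in a ball. Suppose that the derivatives of $\Theta$ of orders $1,\dots,j$ are bounded by $C$, where $j\le p+1$. Suppose also that $\prod_{i<N}\max\{1,\|\nabla_2\Theta(b,y_i(b))\|\}\le C$. Then $\|\nabla^jy_i\|\le CN^{2j-1}$ for $i\le N$.*

*Proof.* The chain rule gives
$$\nabla^jy_{i+1}=\nabla_2\Theta\cdot\nabla^jy_i+S_i. \tag{7}$$
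Here $S_i$ has a bounded number of terms. Each applies a derivative of $\Theta$ to derivatives of $y_i$ whose orders are below $j$ and sum to at most $j$. By induction on $j$, $\|S_i\|\le CN^{2j-2}$. Unrolling (7) proves the claim. ∎

Fix a point $(x,\hat y)$ known to all workers. A *diagram* is a rooted tree in which each vertex carries a multilinear map of norm at most $C$, with one argument per child. Leaves carry vectors. The root takes values in $\mathbb R^{d_x}$, and all other vertices in $\mathbb R^{d_y}$. Each map is a network average of local maps, each formed from the identity and one worker's derivatives at $(x,\hat y)$. The value of the diagram is computed from the leaves upward.

**Lemma A.7.** *If $\mathrm d(x,\hat y)\le\tau\le1/(4N^2)$, there is an explicit list of at most $\Lambda^C$ diagrams, each with at most $C\Lambda$ vertices, whose values sum to*
$$\nabla\mathcal L(x)-\nabla_1f(x,\hat y)+O\big(\Lambda^C(\tau^p+\epsilon^2)\big).$$

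*Proof.* With all derivatives evaluated at $(x,y)$, define
$$\mathcal H(y)=\nabla_1f-\ell^{-1}M^\top\sum_{i<N}(I-H/\ell)^i\,\nabla_2f .$$
By Lemma A.2, $\mathcal H=\nabla\mathcal L(x)+O(\epsilon^2)$ on $Y^*(x)$. By (6) and the product rule, its derivatives of orders $1,\dots,p$ are at most $\Lambda^C$ on the ball $\|y-\hat y\|\le1/(2N)$.

Put $\hat b=\nabla_2g(x,\hat y)$, so $\|\hat b\|\le\ell\tau$. For $\|b\|\le\ell\tau$, consider
$$y_0=\hat y,\qquad y_{i+1}=y_i-\ell^{-1}\big(\nabla_2g(x,y_i)-\hat b+b\big).$$
By (6) and induction, $\|y_{i+1}-\hat y\|\le(1+1/N)\|y_i-\hat y\|+\tau$. So all iterates stay within $2N\tau\le1/(2N)$ of $\hat y$. By Lemma A.6, the function $\Xi(b)=\mathcal H(y_N(b))$ has derivatives of orders $1,\dots,p$ bounded by $\Lambda^C$.

At $b=\hat b$, the recursion is gradient descent, so $\Xi(\hat b)=\nabla\mathcal L(x)+O(\Lambda^C\epsilon^2)$. Taylor's theorem gives
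$$\nabla\mathcal L(x)=\sum_{j<p}\frac1{j!}\nabla^j\Xi(0)[\hat b,\dots,\hat b]+O\big(\Lambda^C(\tau^p+\epsilon^2)\big).$$
At $b=0$, every iterate equals $\hat y$. Thus only derivatives at $(x,\hat y)$ occur in the sum.

Expand the sum by the chain rule, the product rule, and the unrolled form of (7). Each term needs a bounded number of unrollings. Each unrolling multiplies the number of terms by $O(N)$ and adds $O(N)$ vertices. The derivatives of $\mathcal H$ contribute $N^{O(1)}$ terms with $O(N)$ vertices each. Every resulting term other than $\nabla_1f$ is a diagram. ∎

**Lemma A.8.** *For $1\le m\le d_y$, a diagram with $V$ vertices can be estimated using $V-1$ network averages of dimension $m$ and one of dimension $d_x$. The root-mean-square error is at most $V(Cd_y/m)^V\sqrt{2d_x/m}$.*

*Proof.* For each non-root vertex, use shared randomness to draw an independent uniformly random $m$-dimensional subspace, with projector $P$. Replace the output $u$ of that vertex by $Su$, where $S=(d_y/m)P$. By linearity, all workers obtain $Su$ by averaging $m$ coordinates of their local outputs.

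For a unit vector $e$, the variable $\|Pe\|^2$ has a Beta distribution with mean $m/d_y$ and variance at most $2m/d_y^2$. Polarization gives
$$\mathbb E\langle a,(S-I)u\rangle^2\le2\|a\|^2\|u\|^2/m .$$

Introduce the sketches one at a time, children before parents. Each changes the final value by $L(S-I)u$, where the linear map $L:\mathbb R^{d_y}\to\mathbb R^{d_x}$ and the vector $u$ depend only on earlier sketches. Since every sketch has norm $d_y/m$, we have $\|L\|\|u\|\le(Cd_y/m)^V$. Apply the variance bound to each row of $L$, and add the errors over the vertices. ∎

*Proof of Theorem 4.6.*

**A smooth selection.** Within distance $2$ of the point $x$ where the anchor was chosen, the anchor is within $C$ of $Y^*(\cdot)$. By (4) with $\delta=0$ and (6), Lemma A.6 applies to the gradient iterates, with $x$ as the parameter. Therefore
$$\mathrm d(x,Y(x))\le C\epsilon^2,\qquad\|\nabla^iY\|\le\Lambda^C\quad(1\le i\le p+1).$$

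**The schedule.** Let $\tau_0=\epsilon^{1/p}\Lambda^{-C_1}$ for a large constant $C_1$. Define $s_q$ by $\prod_{i=0}^q(d_x^is_q)=\tau_0$, that is,
$$s_q=\tau_0^{1/(q+1)}d_x^{-q/2}.$$
Choose $q\in\{0,\dots,p\}$ to maximize $s_q$. Then $s_q\ge s_0=\tau_0\ge\eta$.

We also have $d_x^qs_q\le1$. This is clear for $q=0$. For $q\ge1$, the inequality $s_q\ge s_{q-1}$ gives $\prod_{i<q}(d_x^is_q)\ge\tau_0$, so the last factor is at most $1$. Put $n=\lfloor s_q/\eta\rfloor$. The anchor is then replaced after path length at most $1$.

**Prediction error.** The tensor $\nabla^iY(x)$ is obtained to accuracy $\epsilon^2$ by finite differences of $O(d_x^i)$ values of $Y$. These values are needed to accuracy $(\epsilon/d_x)^C$. Rounding errors grow by at most $2^N=\epsilon^{-O(1)}$, so each value costs $\tilde O(d_y)$ bits per link.

Let $e_i$ be the supremum of $\|\nabla^i(Y-\hat Y)\|$ along the polygonal path of the iterates. Then $e_{q+1}\le\Lambda^C$. Resets of order below $i$ do not change the function $\nabla^i\hat Y$. Resets of order above $i$, and changes of anchor, coincide with resets of order $i$. Integrating along the path from the last reset of order $i$ gives
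$$e_i\le d_x^is_q\,e_{i+1}+\epsilon^2 .$$
Hence $\mathrm d(x,\hat Y(x))\le\Lambda^C\tau_0$ at every iterate. For large $C_1$, the error in Lemma A.7 is at most $\epsilon/8$.

**Sketching error.** Apply Lemma A.8 with $m=\lceil\epsilon^2d_y\rceil$. The total root-mean-square error is at most $e^{C\Lambda^2}\sqrt{d_x/d_y}$. By the hypothesis on $d_y$, with its constant large enough, this is at most $\epsilon^6$.

The local multilinear maps are evaluated to any prescribed accuracy by a bounded number of differences of exact gradients. Rounding errors in a diagram grow by at most $e^{C\Lambda^2}$, so $\tilde O(1)$ bits per transmitted number suffice.

Chebyshev's inequality and a union bound now give $\|G-\nabla\mathcal L(x)\|\le\epsilon/4$ in all iterations, with probability at least $1-\epsilon^4$. The descent argument of Appendix A.4 applies.

**Cost.** The sketches cost $\tilde O(T(m+d_x))=\tilde O(d_y)$ bits. Since $d_x^q\le1/s_q$, the number of evaluations of $Y$ is
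$$O\Big(\sum_{i\le q}\Big(\frac T{nd_x^i}+1\Big)d_x^i\Big)=O\Big(\frac1{\epsilon s_q}\Big)=\tilde O(\mathsf R_p).$$
This gives the bit bound. The number of gradients per worker is $\tilde O(T+\mathsf R_p)=\tilde O(\epsilon^{-2})$. ∎

## A.6. The Hard Instances

In the rest of the appendix, constants depend only on $p$. Let $h$ be the smallest integer power of $2$ with $h^p\ge\Lambda^{p+8}\epsilon$. Put $h_j=2^jh$, and define $L$ by $h_L=h^{-p}$. Then $2^L=h^{-p-1}\le\epsilon^{-2}$, so $L\le2\Lambda$.

### The tree function

Take a complete binary tree of height $L$, with leaves at height $0$. The children of a node $\nu$ are $\nu0$ and $\nu1$. A node of height $j$ has *scale* $h_j$.

The variable $u$ consists of $2L+1$ blocks, called *registers*, each of dimension $n_1=\lfloor d_x/(4L+2)\rfloor$. The root has its own register. At each lower height, all left children share one register and all right children share another. Write $u_\nu$ for the register of $\nu$.

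Give each node an independent uniform *target* $\alpha_\nu\in\{\pm n_1^{-1/2}\}^{n_1}$. For $\nu$ of height $j$, put
$$\varrho_\nu=\|u_\nu/h_j-\alpha_\nu\| .$$

Fix smooth nonincreasing functions from $[0,\infty)$ to $[0,1]$, all constant near $0$, as follows.

- $\theta_1,\theta_2,\theta_3$ fall from $1$ to $0$ on $[0.35,0.4]$, $[0.25,0.3]$, $[0.15,0.2]$, respectively.
- $\vartheta$ falls from $1$ to $0$ on $[2,3]$.
- $\Psi$ vanishes beyond $0.45$, and $\Psi'\le-0.1$ on $[0.1,0.4]$.
- $\Phi$ vanishes beyond $5$, and $\Phi'\le-0.1$ on $[0.4,4]$.

Let $W_b(v)=b\,\psi(\|v\|/b)$, where $\psi$ is smooth and convex, vanishes on $[0,2]$, and has slope $1$ on $[3,\infty)$. Then
$$\big|W_b(v)-\|v\|\big|\le3b,\qquad\|\nabla^iW_b\|\le Cb^{1-i}\quad(1\le i\le p+2). \tag{8}$$

Put $V_j=(2j+1)h_j$. For $\nu$ of height $j$, define
$$S_\nu=\begin{cases}h\,\Phi(\varrho_\nu),&j=0,\\ R_{\nu0}+\theta_3(\varrho_{\nu0})\big[R_{\nu1}+\theta_3(\varrho_{\nu1})\,h_j\Phi(\varrho_\nu)\big],&j\ge1,\end{cases}$$
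$$R_\nu=(1-\theta_1(\varrho_\nu))\,S_\nu+\theta_1(\varrho_\nu)\,V_j+h_j\Psi(\varrho_\nu).$$
Let $R=R_{\rm root}$ and
$$F(u)=\sum_{\text{registers }v}W_{\mathrm{scale}(v)}(v)-R(u).$$
The term containing $\Phi(\varrho_\nu)$ is the only one that reveals $\alpha_\nu$ from a distance. For an internal node, it is active only when both children are near their targets.

**Lemma A.9.** *If $\varrho_{\rm root}>0.1$, then $\|\nabla F(u)\|\ge0.1$.*

*Proof.* Induction gives $0\le S_\nu\le V_j$ and $0\le R_\nu\le V_j+h_j$. Consequently
$$\partial R_\nu/\partial\varrho_\nu\le h_j\Psi'(\varrho_\nu)\le0. \tag{9}$$

For a node $\nu$ with $\varrho_\nu>0$, consider moving $u_\nu$ in the unit direction $e=(u_\nu/h_j-\alpha_\nu)/\varrho_\nu$. This increases $\varrho_\nu$ at rate $1/h_j$. If $\|u_\nu\|\ge2h_j$, then $\langle e,u_\nu\rangle\ge\|u_\nu\|/3$. So the derivative of $W_{h_j}(u_\nu)$ along $e$ is nonnegative, and it is at least $1/3$ when $\varrho_\nu\ge4$.

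If $\varrho_{\rm root}\le0.4$, (9) proves the claim. Otherwise, descend the tree while maintaining the following property of the current node $\nu$: we have $\varrho_\nu>0.4$, and near $u$ the difference $R-R_\nu$ depends neither on $u_\nu$ nor on registers of smaller height. At such a node, $R_\nu=S_\nu+h_j\Psi(\varrho_\nu)$ locally.

Suppose that $\nu$ is a leaf, or that both children have $\varrho\le0.1$. Then $\partial R_\nu/\partial\varrho_\nu\le h_j\Phi'(\varrho_\nu)$. Moving $u_\nu$ along $e$ increases $F$ at rate at least $0.1$. This is due to $\Phi$ when $\varrho_\nu\le4$, and to $W_{h_j}$ otherwise.

In the remaining case, let $\nu'$ be the first child with $\varrho_{\nu'}>0.1$. The coefficient of $R_{\nu'}$ in $S_\nu$ is $1$, and the other terms are nonincreasing in $\varrho_{\nu'}$.

- If $\varrho_{\nu'}\le0.4$, apply (9) to $\nu'$ and move $u_{\nu'}$.
- If $\varrho_{\nu'}>0.4$ and $\nu'=\nu0$, then $S_\nu=R_{\nu0}$ locally.
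- If $\varrho_{\nu'}>0.4$ and $\nu'=\nu1$, then $S_\nu=V_{j-1}+h_{j-1}\Psi(\varrho_{\nu0})+R_{\nu1}$ locally.

In the last two cases the property passes to $\nu'$, and we continue from there. ∎

Define weights by
$$c_{\rm root}=1,\qquad o_\nu=c_\nu(1-\theta_1(\varrho_\nu)),\qquad c_{\nu0}=o_\nu,\qquad c_{\nu1}=o_\nu\theta_3(\varrho_{\nu0}).$$
Let $\chi_\nu=\theta_3(\varrho_{\nu0})\theta_3(\varrho_{\nu1})$ for internal nodes and $\chi_\nu=1$ for leaves. Unrolling the recursion gives $R=\sum_jR^{(j)}$, where
$$R^{(j)}=\sum_{\text{height}(\nu)=j}\Big[c_\nu\big(V_j\theta_1(\varrho_\nu)+h_j\Psi(\varrho_\nu)\big)+o_\nu\chi_\nu h_j\Phi(\varrho_\nu)\Big].$$

The support of $o_{\nu0}$ lies in $\{\varrho_{\nu0}\ge0.35\}$, and that of $o_{\nu1}$ lies in $\{\varrho_{\nu0}\le0.2\}$. So the weights $o_\nu$ of equal height have disjoint supports, and locally at most two nodes contribute to $R^{(j)}$. Each of their terms is a product of $O(\Lambda)$ cutoffs at scales at least $h_j/2$. Therefore
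$$\|\nabla^iR^{(j)}\|\le C\Lambda^{i+1}h_j^{1-i}\qquad(0\le i\le p+2). \tag{10}$$

We also need the selectors
$$\pi_{\rm root}=1,\qquad\pi_{\nu0}=\pi_\nu(1-\theta_2(\varrho_{\nu0})),\qquad\pi_{\nu1}=\pi_\nu\theta_2(\varrho_{\nu0}).$$
They sum to $1$ at each height. If $o_\nu(u)\ne0$, then the selectors of $\nu$ and all its ancestors equal $1$ at $u$. In the product rule, the two factors at an undifferentiated level sum to $1$. Hence
$$\sum_{\text{height}(\nu)=j}\|\nabla^i\pi_\nu\|\le C\Lambda^ih_j^{-i}\qquad(0\le i\le p+2). \tag{11}$$

### Keys and pointers

Assume here that $d_y\ge d_x$. Let $m$ be the largest power of $2$ not exceeding $d_x/(2p)$. Let $s$ be the smallest integer power of $2$ for which the numbers $r_i=\min\{m^is,1\}$ satisfy
$$r_0r_1\cdots r_p\ge\Lambda^{p+3}h. \tag{12}$$
Then $h\le r_0\le\dots\le r_p\le1$, so every $r_i$ is a scale of the tree.

Since $s/2$ violates (12), some $q\in\{0,\dots,p\}$ satisfies $(s/2)^{q+1}m^{q(q+1)/2}<\Lambda^{p+3}h$. The number of nodes of scale $r_0=s$ is therefore
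$$h^{-p}/s\ \ge\ \tfrac12h^{-p}\,m^{q/2}\,(\Lambda^{p+3}h)^{-1/(q+1)}\ \ge\ \Lambda^{-C}\,\mathsf R_p. \tag{13}$$

Let $n_2=d_y-L-1\ge d_y/2$. Give each node of scale $r_0$ an independent uniform *key* in $\{\pm n_2^{-1/2}\}^{n_2}$. For a leaf $\nu$, let $a_\nu$ be the key of its ancestor at that scale.

For $i<p$ and a node $\nu$ of scale $r_i$, consider its ancestor of scale $r_{i+1}$. That ancestor has at most $m$ descendants of scale $r_i$. Let $e^i_\nu\in\mathbb R^m$ be the basis vector giving the position of $\nu$ among them. Here a node counts as its own ancestor and descendant.

For each node $\lambda$ of scale $r_p$, define a $p$-linear map $\mathsf A_\lambda$ on basis vectors. For every chain of ancestors $\nu_0,\dots,\nu_{p-1},\lambda$ at scales $r_0,\dots,r_p$, let $\mathsf A_\lambda[e^0_{\nu_0},\dots,e^{p-1}_{\nu_{p-1}}]$ be the key of $\nu_0$. All other basis tuples map to zero.

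For fixed unit vectors, Hoeffding's inequality gives
$$\Pr\big(|\langle z,\mathsf A_\lambda[v_0,\dots,v_{p-1}]\rangle|>t\big)\le2e^{-n_2t^2/2}.$$
The product of $\frac1{2(p+1)}$-nets of the $p+1$ unit spheres has at most $(4p+5)^{n_2+pm}$ points, and $pm\le n_2$. So with probability at least $0.99$, all the maps satisfy $\|\mathsf A_\lambda\|\le C$. Call such a draw *regular*.

The upper variable is $x=(u,\omega_0,\dots,\omega_{p-1})$, with *pointers* $\omega_i\in\mathbb R^m$. Unused coordinates are ignored. With $\tilde\omega_i=\vartheta(\|\omega_i\|/r_p)\,\omega_i$, define
$$\Gamma_i(u)=r_i\sum_{\text{scale}(\nu)=r_i}\pi_\nu e^i_\nu,\qquad A(x)=\frac h{r_0\cdots r_{p-1}}\sum_{\text{scale}(\lambda)=r_p}\pi_\lambda\,\mathsf A_\lambda[\tilde\omega_0,\dots,\tilde\omega_{p-1}].$$
For a regular draw, (11) and (12) give
$$\|\nabla^iA\|\le C\Lambda^{-1}r_p^{\,p+1-i}\qquad(0\le i\le p+2). \tag{14}$$

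For $z\in\mathbb R^{n_2}$, let
$$Z_0(u)=h\sum_{\text{leaves }\nu}o_\nu\Phi(\varrho_\nu),\qquad Z(u,z)=h\sum_{\text{leaves }\nu}o_\nu\Phi(\varrho_\nu)\,\theta_1(\|z/h-a_\nu\|).$$
Thus $Z_0$ is the part of $R$ that reveals the leaf targets, and $Z$ reveals them only when $z/h$ is near the right key. For a small constant $c_1$, put
$$E(x,z)=F(u)+Z_0(u)-Z(u,z)+\Lambda\sum_{i<p}W_{c_1r_i}(\omega_i-\Gamma_i(u)).$$

**Lemma A.10.** *For a regular draw, let $\mathcal L(x)=\Lambda^2\epsilon\,E(x,A(x))$. If $\|\nabla\mathcal L(x)\|\le\epsilon$, then $\varrho_{\rm root}\le0.1$.*

*Proof.* Let $U$ be the open set where $\|\omega_i-\Gamma_i(u)\|<3c_1r_i$ for all $i$. Outside $U$, one pointer penalty has a gradient of norm $\Lambda$ with respect to its pointer. Since $\|\nabla_zZ\|\le C$ and $\|\nabla A\|\le1$, we get $\|\nabla\mathcal L\|\ge\Lambda^2\epsilon(\Lambda-C)>\epsilon$. So $x\in U$.

On $U$, suppose that $o_\nu(u)\ne0$ for a leaf $\nu$. Then $\tilde\omega_i=\omega_i$, and $\omega_i/r_i$ is within $3c_1$ of the basis vector assigned to the ancestor of $\nu$ at scale $r_i$. By multilinearity, $\|A(x)/h-a_\nu\|\le Cc_1\le0.3$.

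Hence $Z(u,A(x))=Z_0(u)$ throughout $U$. It follows that on $U$,
$$\nabla_u\mathcal L+\sum_i(\nabla\Gamma_i)^\top\nabla_{\omega_i}\mathcal L=\Lambda^2\epsilon\,\nabla F .$$
By (11), $\|\nabla\Gamma_i\|\le C\Lambda$. Thus $\|\nabla F\|\le C/\Lambda<0.1$, and Lemma A.9 applies. ∎

### Realization as a bi-level problem

We first split $E$ by scale. Replace each register term by
$$W_{h_j}=W_{h_L}+\sum_{j\le l<L}(W_{h_l}-W_{h_{l+1}}),$$
assigning the $l$-th difference to scale $h_l$. For each pointer, assign $\Lambda[W_{c_1r_i}(\omega_i-\Gamma_i)-W_{r_i}(\omega_i)]$ to scale $r_i$, and split $\Lambda W_{r_i}(\omega_i)$ in the same way as the registers. Assign $-R^{(j)}$ to scale $h_j$, and $Z_0-Z$ to scale $h$.

By (8), (10) and (11), this gives
$$E=P(x)+\sum_{j=0}^LE_j(x,z),\qquad\|\nabla^iE_j\|\le C\Lambda^{p+3}h_j^{1-i}\quad(0\le i\le p+2).$$
Here $P$ collects the terms $W_{h_L}$. It is deterministic and nonnegative, and $P(0)=0$.

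Put $\phi_j=\Lambda^3\epsilon E_j$ and $b_j=\min\{h_j,1\}$. The relations $\Lambda^{p+8}\epsilon\le h^p$ and $h^ph_L=1$ give
$$\|\nabla^i\phi_j\|\le C\Lambda^{-2}b_j^{\,p+1-i}\qquad(0\le i\le p+2). \tag{15}$$

For scalar or vector arguments, let $\Omega_b(\phi,\tau)=\vartheta(\|\tau\|/b)\,(\langle\phi,\tau\rangle-\frac12\|\phi\|^2)$. Then
$$\tfrac12\|\tau\|^2-\Omega_b(\phi,\tau)=\tfrac\vartheta2\|\tau-\phi\|^2+\tfrac{1-\vartheta}2\|\tau\|^2\ge0, \tag{16}$$
with equality at $\tau=\phi$ whenever $\|\phi\|\le b$. Suppose that $b,\gamma\le1$ and $\|\nabla^i\phi\|\le\gamma b^{p+1-i}$ for $0\le i\le p+2$. Then the product rule bounds the $i$-th derivative of $\Omega_b(\phi(\cdot),\tau)$ by $C\gamma b^{p+2-i}\le C\gamma$.

The **key instance** has lower variable $y=(z,\tau_0,\dots,\tau_L)$. Let
$$g_{\mathcal A}=\Omega_{r_p}(A(x),z),\qquad g_{\mathcal B}=\sum_j\Omega_{b_j}(\phi_j(x,z),\tau_j).$$
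For a worker $k$ in group $\mathcal X\in\{\mathcal A,\mathcal B\}$, set
$$g^{(k)}=\tfrac12\|y\|^2-\frac K{|\mathcal X|}\,g_{\mathcal X},\qquad f^{(k)}=\Lambda^2\epsilon\,P(x)+\Lambda^{-1}\sum_j\tau_j .$$

For a regular draw, (14) and (15) bound all derivatives of $g_{\mathcal A}$ and $g_{\mathcal B}$ up to order $p+2$ by $C/\Lambda$. So every $g^{(k)}$ is $\frac12$-strongly convex in $y$, and Assumption 4.1 holds with $\ell=2$. The derivatives of $f$ of orders $1,\dots,p+2$ are at most $1$.

By (16), $g\ge0$, and $g$ vanishes at $z=A(x)$, $\tau_j=\phi_j(x,A(x))$. This point is therefore the lower-level solution, and the hyper-objective is exactly the function $\mathcal L$ of Lemma A.10. Finally, $P\ge0=P(0)$ and (15) give $\mathcal L(0)-\inf\mathcal L\le1$. Thus Assumptions 4.1–4.4 all hold.

The **plain instance** has no keys, no pointers and no $z$. Split $F+Z_0$ by scale as above, and give its pieces to $\mathcal B$. Give $-Z_0$ to $\mathcal A$, at scale $h$ and with its own scalar variable. Unused lower-level coordinates appear only in $\frac12\|y\|^2$. The same verification applies and needs only $d_y\ge L+2$. Here $\mathcal L=\Lambda^2\epsilon F$, so by Lemma A.9 an $\epsilon$-stationary point again has $\varrho_{\rm root}\le0.1$.

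## A.7. Proof of Theorem 4.7

A query *hits* the target $\alpha_\nu$ if $\varrho_\nu\le\frac12$. It *hits* a key $a$ if $\|z/h-a\|\le\frac12$.

If $\|a\|=1$ and $\|v-a\|\le\frac12$, then $\langle v,a\rangle\ge\frac{\sqrt3}2\|v\|>0$. By Hoeffding's inequality, a fixed query hits a given random target or key of dimension $n$ with probability at most $e^{-3n/8}$.

**Step 1: group $\mathcal B$ must hit every secret.** The *secrets* are the keys in the key instance, and the leaf targets in the plain instance. Say that a query *exposes* a node $\nu$ in the following cases.

- The node is internal, and the query is made in $\mathcal B$ and hits the targets of both children.
- The node is a leaf of the key instance, and the query is made in $\mathcal B$ and hits $a_\nu$.
- The node is a leaf of the plain instance, and the query is made in $\mathcal A$.

Suppose that a query neither hits $\alpha_\nu$ nor exposes $\nu$. Then $\theta_i(\varrho_\nu)$ and $\Psi(\varrho_\nu)$ vanish near it. So does the coefficient of $\Phi(\varrho_\nu)$ in the querying worker's loss. The answer is therefore the same as in the *erased* instance obtained by setting $\varrho_\nu=\infty$.

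Count the output as a query in one extra round. The run on the erased instance is independent of $\alpha_\nu$, so it hits $\alpha_\nu$ with probability at most $(Q+1)e^{-3n_1/8}$. If it does not, the true run makes the same queries through the first round in which $\nu$ is exposed.

There are at most $2\epsilon^{-2}$ nodes, and $n_1\ge C\log(Q/\epsilon)$. So with probability at least $0.99$, every node whose target is hit was exposed in an earlier round.

A successful output hits the root's target. Working down the tree, every node is then exposed. In particular, $\mathcal B$ hits every secret. Allowing for irregular draws, the following event has probability at least $\frac12$: group $\mathcal B$ hits every secret and receives at most $B$ bits from $\mathcal A$.

**Step 2: without information, this is unlikely.** Let there be $M_0$ secrets of dimension $n$. Fix the algorithm's randomness, all non-secret targets, and an arbitrary history of incoming messages. Run group $\mathcal B$ alone with this history. It makes at most $Q$ queries, and each answer depends on the secrets only through those that the query hits.

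Fix proposed indices $t_1,\dots,t_{M_0}\le Q$ of the queries that first hit the secrets. Consider the modified run in which secret $i$ is treated as absent before query $t_i$. If the proposed indices are correct, the modified run coincides with the original one.

In the modified run, query $t_i$ depends only on the secrets $j$ with $t_j<t_i$. Revealing the secrets in this order shows that all proposed hits occur with probability at most $e^{-3nM_0/8}$. Summing over the proposed indices, the probability of hitting every secret is at most
$$(Qe^{-3n/8})^{M_0}\le e^{-nM_0/4}.$$

**Step 3: counting histories.** Describe each incoming bit by its round, sender, receiver and value. There are at most $(2Q^2+1)^B\le Q^{4B}$ histories with at most $B$ bits. Steps 1 and 2 give
$$\tfrac12\le Q^{4B}e^{-nM_0/4},\qquad\text{so}\qquad B\ge c\,nM_0/\log Q .$$

The plain instance has $nM_0=n_12^L\ge\Lambda^{-C}d_x\epsilon^{-1-1/p}$. If $d_y\ge d_x$, the key instance has $nM_0\ge\Lambda^{-C}d_y\mathsf R_p$ by (13). If $d_y<d_x$, the first bound already dominates, because $\mathsf R_p\le\epsilon^{-1-1/p}$. The larger of two bounds is at least half their sum, which proves the theorem. ∎

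*Proof of Remark 4.9.* Take the plain instance with $p=1$, upper dimension $d_x+\lfloor d_y/2\rfloor$ and lower dimension $\lceil d_y/2\rceil$, where $d_y\ge C\Lambda\log(Q/\epsilon)$. Relabel $\lfloor d_y/2\rfloor$ upper coordinates as lower coordinates.

The minimum of $g$ is $0$ for every value of the original upper variable, so the PL inequality survives the relabeling. The feasible set is unchanged and is the graph of a $1$-Lipschitz map. Hence the gradient of $f$ along $\mathcal S$ has norm at least $\|\nabla\mathcal L\|/\sqrt2$, where $\mathcal L$ is the original hyper-objective.

A point within $c\epsilon$ of a feasible point with tangential gradient at most $c\epsilon$ therefore solves the original instance. By the bound for the plain instance, finding one in polynomially many rounds costs $\tilde\Omega(d_y\epsilon^{-2})$ bits. ∎
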